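# Mutual information rates determine large generic linear networks with feedback, without timescale separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback loops connect the fast and slow processes of many natural systems. Mutual information rates are known to reconstruct interaction trees when the timescales are infinitely separated and their ordering is given, while networks with loops have remained degenerate. We prove that the values of the conditional mutual information rates determine the directed graph of a fully observed, stationary linear Langevin network with independent noises. Arbitrary loops and reciprocal links are allowed, and the timescales need be neither separated nor known. We assume that the parameters are generic, that the network is connected, and that it has at least 21 more variables than terminal strongly connected components. Uniqueness holds among all generic networks and all networks with no more parameters. The rates also fix the noise-normalized couplings, and the timescales of all variables that drive another, up to finitely many alternatives. The identification of the graph survives sufficiently small errors in the rates. The proof is algebraic and does not supply an efficient algorithm.

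---

Feedback is a basic ingredient of natural systems. It underlies adaptation, switching and oscillation in cellular signaling [1,2], and it often couples degrees of freedom (dofs) that relax on different timescales [3]. Reconstructing such a system from its fluctuations means finding a directed graph that contains loops, including pairs of dofs that drive each other.

Information theory summarizes these fluctuations by a few numbers. The mutual information rate between two stationary dofs $x_i$ and $x_j$, given the trajectories of a possibly empty set $C$ of other dofs, is

$$
R_{ij|C}=\lim_{T\to\infty}\frac1T I(\mathbf x_{i,T};\mathbf x_{j,T}\,|\,\mathbf x_{C,T})=-\frac1{4\pi}\int_{-\infty}^{\infty}d\omega\,\log[1-\phi_{ij|C}(\omega)]. \tag{1}
$$

The second expression applies to the Gaussian processes considered here, with $\phi_{ij|C}$ the partial coherence [4–6]. It does not change when each dof is read through its own unknown delay or invertible linear filter. The first expression is also unaffected by invertible pointwise distortions. The price of this robustness is that the rates are symmetric in $i$ and $j$ and invariant under time reversal, so they have no evident way to encode the direction of a link.

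Raiola, Nicoletti and Busiello recently showed that timescale separation can supply this direction [6]. They labeled each rescaled rate as vanishing, finite or divergent in the limit of infinite separation. Together with the timescale ordering and the zeros of the fully conditioned rates, these labels identify every linear interaction tree. For networks with loops they found a degeneracy that grows with the number of links, and they suggested attacking it with several conditioning sets.

In this work, we remove the degeneracy for all generic connected linear networks above a fixed size. We use the values of the rates instead of their labels. These values, measured in one system at its actual timescales, identify the graph, with no limit to take and no ordering to provide.

We consider a set $V$ of $N$ dofs obeying

$$
\tau_i\frac{dx_i}{dt}=-x_i+\sum_{j\ne i}a_{ij}x_j+\sqrt{2D_i\tau_i}\,\xi_i, \tag{2}
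$$

where $\tau_i,D_i>0$ and the $\xi_i$ are independent unit white noises. A *network* always means a stable system of this form in its stationary state. Its graph $G$ has a link $j\Rightarrow i$ whenever $a_{ij}\neq0$.

Two dofs illustrate the difficulty. For the single link $1\Rightarrow2$, one has [4,6]

$$
R_{12}=\frac12\left(\sqrt{\frac1{\tau_1^2}+\frac{a_{21}^2D_1}{D_2\tau_1\tau_2}}-\frac1{\tau_1}\right). \tag{3}
$$

At any finite timescale ratio, this takes every positive value as the coupling varies, and so does the rate of the opposite link. A single rate therefore cannot orient the link. It is, however, an algebraic function of the parameters, and in larger networks the many rates are tied together by algebraic relations that depend on the graph.

To expose these relations, measure $x_i$ in units of $\sqrt{2D_i/\tau_i}$. Equation (2) becomes $\dot x=-Mx+\xi$, with

$$
M_{ii}=\lambda_i=\frac1{\tau_i},\qquad M_{ij}=-a_{ij}\sqrt{\frac{D_j}{D_i\tau_i\tau_j}}. \tag{4}
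$$

The inverse spectral matrix is

$$
P(\omega)=(M+\mathrm i\omega)^\dagger(M+\mathrm i\omega)=K+\mathrm i\omega J+\omega^2,\qquad K=M^{\mathsf T}M,\quad J=M^{\mathsf T}-M. \tag{5}
$$

Its principal minors are even polynomials in $\omega$. For $A\subseteq V$ we write

$$
p_A(\omega)=\det P_{AA}(\omega)=\prod_{k=1}^{|A|}(\omega^2+\mu_k^2),\qquad F(A)=\sum_k\mu_k, \tag{6}
$$

with $\operatorname{Re}\mu_k>0$, and call the $\mu_k$ the *roots* of $A$. Let $\Omega_i=\sqrt{K_{ii}}$, $\Omega(A)=\sum_{i\in A}\Omega_i$ and $d(A)=\Omega(A)-F(A)$. As shown in the Supplemental Material (SM), if $B$ is the complement of $C\cup\{i,j\}$, then

$$
2R_{ij|C}=d(B\cup\{i,j\})-d(B\cup\{i\})-d(B\cup\{j\})+d(B). \tag{7}
$$

Since $d$ vanishes on sets with fewer than two elements, knowing all the rates is equivalent to knowing all the $d(A)$.

A *sink* is a dof that drives no other. Its relaxation only filters its own trajectory, so its diagonal entry in $M$ drops out of every rate. The remaining nonzero entries of $M$ are the *parameters* of the network, and their number is

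$$\kappa=\#\{\text{links}\}+\#\{\text{dofs that are not sinks}\}.$$

A network is *generic* if its parameters are algebraically independent over $\mathbb Q$. For each graph and each choice of the $D_i$, this excludes only a set of timescales and couplings of measure zero. A *terminal component* is a strongly connected component of $G$ with no outgoing link, and $c$ denotes the number of these components. Connectedness of $G$ is understood with directions ignored.

**Theorem.** *Consider a generic network whose graph $G$ is connected and satisfies $N-c\ge21$. Let a second network on the same dofs, denoted by primes, have the same rates $R_{ij|C}$ for all $i,j,C$. Suppose that the second network is generic, or that $\kappa'\le\kappa$. Then:*

*(i) $G'=G$.*

*(ii) There are only finitely many possibilities for the parameters of the second network. Moreover, $|M'_{ij}|=|M_{ij}|$ for every link that is not reciprocated, and $\tau'_j=\tau_j$ for every dof that is not a sink and belongs to no reciprocal pair.*

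*(iii) If the two networks have the same timescales, except possibly at the sinks, then $|M'_{ij}|=|M_{ij}|$ for every link.*

Thus $G$ is the only graph that reproduces the rates with the smallest number of parameters. The size condition reads $N\ge22$ for a strongly connected graph. For an acyclic graph it asks for 21 dofs that are not sinks.

The proof is given in the End Matter. Its central observation is that the roots of a suitable set $A$ are radicals that occur in no quantity attached to a smaller set. Their signs can be changed one at a time by field automorphisms that fix all such quantities. Applied to small sets, this shows that rates involving at most ten unconditioned dofs fix each entry of $K$ and $J$ up to finitely many choices. Applied to larger sets, it forces two networks with equal rates to share these entries up to signs. An expansion in the couplings then recovers the links. Besides the fully conditioned rates, the proof needs only $O(N)$ of the numbers $d(A)$ when the in- and out-degrees are bounded.

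The origin of the directions can be seen from time reversal. The reversed process has the same $K$ and the opposite $J$, hence the same rates. To first order in the couplings, it replaces a one-way link $j\Rightarrow i$ by

$$
\tilde M_{ij}=\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}M_{ij},\qquad \tilde M_{ji}=\frac{2\lambda_i}{\lambda_i+\lambda_j}M_{ij}. \tag{8}
$$

For equal timescales, the link is simply flipped. For unequal ones, it becomes a finely tuned reciprocal pair, which costs an extra parameter. A difference between timescales is therefore enough, however small it is. Equation (8) also shows why some restriction on the second network is unavoidable.

The other restrictions have simple causes as well:

- **Genericity.** A directed ring with identical timescales and couplings has the same rates as the reversed ring, because $M$ is normal.
- **Signs.** Positive and negative feedback around a directed ring with $N\ge3$ give the same rates when both are stable. Each proper principal minor of $P$ depends only on the moduli of its entries, and $F(V)=\operatorname{tr}M$.
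- **Size.** Equation (3) shows that some size condition is needed. We do not claim that 21 is optimal.

The size condition can always be met by adding dofs. Take any connected network with $N\ge2$ and let one recorded dof drive a chain of 21 auxiliary dofs, which can be simulated. This adds at most one terminal component. For almost all parameters, the theorem then applies to the extended network.

Exact knowledge of the rates is not required either.

**Corollary.** *For each generic network with $G$ connected and $N-c\ge21$, there is an $\varepsilon>0$ such that every network with $\kappa'\le\kappa$ whose rates are all within $\varepsilon$ of the true ones has graph $G$.*

Suppose that the rates are estimated to within a tolerance smaller than $\varepsilon/2$. Any network that fits the estimates within this tolerance, using the fewest parameters, then has the correct graph.

In summary, conditional mutual information rates identify the directed graph of every generic connected linear network with $N-c\ge21$, among networks that are generic or have no more parameters. This includes arbitrary feedback loops. For these networks, heterogeneity of the timescales does the work that was previously assigned to their separation.

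Our setting differs from those of other reconstruction methods. Lagged covariances and transfer entropies use temporal order [7,8], and they recover $M$ or its graph from undistorted trajectories. Unknown delays can mislead such methods [9]. The zeros of the inverse spectrum give only an undirected graph [5,10], and conditional independence between whole trajectories generally gives an equivalence class [11]. For stationary covariances, the equivalence classes of acyclic graphs are known [12], and there are sufficient conditions for identifying reciprocal couplings on a given graph [13]. Algebraic matroids distinguish some classes of cyclic static models [14], and our use of algebraic dependence follows that line of work. Separating a sum of radicals through its conjugates is a classical idea [15]. To our knowledge, no earlier result identifies general cyclic graphs from mutual information rates.

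Several questions remain open. The theorem concerns linear, fully observed dynamics, and it makes no claim about special parameter choices such as exactly geometric timescales. The tolerance $\varepsilon$ is not explicit, and fitting the rates may be computationally costly. An efficient inversion, the smallest admissible size, and an extension to hidden dofs are natural next steps.

---

# End Matter

## The roots of an admissible set change sign independently

**Spectral identities.** The coefficient of $\omega^{2|A|-2}$ in $p_A$ is

$$
Q(A):=\sum_k\mu_k^2=\sum_{i\in A}\Omega_i^2-\sum_{\{i,j\}\subseteq A}J_{ij}^2. \tag{9}
$$

For a pair, combining this with $\mu_1^2\mu_2^2=\det K_{AA}$ gives

$$
F(\{i,j\})^2=\Omega_i^2+\Omega_j^2-J_{ij}^2+2\sqrt{\Omega_i^2\Omega_j^2-K_{ij}^2}. \tag{10}
$$

The polynomial $p_A$ is the Gram determinant of the columns $A$ of $M+\mathrm i\omega$. If $A$ contains a terminal component $Z$, the columns $Z$ are supported on the rows $Z$. Hence

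$$
p_A=p_Z\,\tilde p,\qquad p_Z=|\det(M_{ZZ}+\mathrm i\omega)|^2,\qquad F(Z)=\operatorname{tr}M_{ZZ}, \tag{11}
$$

where $\tilde p$ is the Gram determinant of the other columns with the rows $Z$ deleted.

For a sink $z$, Eq. (11) shows that no $d(A)$ depends on $M_{zz}$. Unless stated otherwise, we set $M_{zz}=0$ at every sink. This replaces a root by zero and gives $\Omega_z=K_{iz}=0$. Equations (9)–(11) remain valid.

**Admissible sets.** Two dofs are *adjacent* if they are linked or drive a common dof. This defines an undirected graph $\Gamma$. In a generic network, $i$ and $j$ are adjacent exactly when $(K_{ij},J_{ij})\neq(0,0)$, that is, when their fully conditioned rate is positive.

A set is *admissible* if it has at least two elements, is connected in $\Gamma$, and contains no terminal component. From each of its elements, some directed path leaves the set. A *core* is obtained from $V$ by removing one dof from each terminal component, so it has $N-c$ elements. A terminal component with two elements is a *terminal pair*. A set of one or two dofs lies in some core unless it contains a sink or is a terminal pair.

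The following two combinatorial facts are proved in the SM.

**Lemma 1.** *If $G$ is connected, every core is connected in $\Gamma$. No two dofs outside a given core are adjacent.*

**Lemma 2.** *Consider a connected undirected graph with at least $2m-1$ vertices.*

*(a) Vertex weights are rational linear combinations of their sums over connected sets of sizes $m$ and $m+1$.*

*(b) Edge weights are rational linear combinations of their sums over the edges inside connected sets of size at least $m$.*

By Lemma 1, a dof or an adjacent pair in a core extends to an admissible set of any size from $2$ to $N-c$.

**Fields.** For a generic network, we treat the parameters as indeterminates. Let $\mathcal M\subset\mathbb R$ be the field they generate, and let $\mathcal M_B$ be the subfield generated by the columns $B$ of $M$. Bars denote algebraic closures in $\mathbb C$. Note that $d(B)\in\overline{\mathcal M_B}$.

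For admissible $A$, let $\mathcal E_A$ be the field generated by all $\overline{\mathcal M_B}$ with $B\not\supseteq A$. It contains $\mathcal M$ and every $\Omega_i$, and it is normal over $\mathcal M$.

**Lemma 3.** *Let $A$ be admissible in a generic network, with roots $\mu_1,\dots,\mu_n$. Every change of signs $\mu_k\mapsto\pm\mu_k$ is induced by an automorphism of $\overline{\mathcal M}$ that fixes $\mathcal E_A$ pointwise. The $2^n$ sums $\sum_k\pm\mu_k$ are distinct.*

*Proof.* Put $q(x)=\prod_k(x+\mu_k^2)\in\mathbb Q[M][x]$ and $\delta=q(0)=\det K_{AA}$. The polynomial $\delta$ is homogeneous of degree two in each column in $A$.

**The polynomial $\delta$ is irreducible.** Fix $j\in A$, and let $s_0\Rightarrow\cdots\Rightarrow s_l$ be a simple path whose only element outside $A\setminus\{j\}$ is $s_l$. We allow $l=0$. Specialize column $s_h$ to the unit vector $e_{s_{h+1}}$ for $h<l$, and every other column $i\in A\setminus\{j\}$ to $e_i$. These unit vectors are distinct, and none is $e_{s_0}$. Then $\delta$ becomes the sum of the squares of the entries of column $j$ in the unused rows. This has two consequences.

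First, such a path starts at any given $s_0$. So $\delta$ does not vanish identically when column $j$ is set to $e_s$, for any row $s$ in its support.

Second, take a shortest path $j\Rightarrow s_0\Rightarrow\cdots\Rightarrow s_l$ leaving $A$. Both rows $j$ and $s_0$ are then unused. So $\delta$ specializes to a sum of at least two squares of independent variables, which is not a product of real linear forms.

Suppose that $\delta=fg$ with nonconstant rational polynomials $f$ and $g$. Both are homogeneous in each column. By the second consequence, each column occurs in only one factor. Since $A$ is connected, some column $i$ of $f$ and some column $j$ of $g$ share a row $s$. Setting both columns to $e_s$ annihilates $\delta$. Hence $f$ or $g$ vanishes identically when just its own column is set to $e_s$. This contradicts the first consequence.

**The polynomial $q$ is irreducible.** It is homogeneous when $x$ has weight two. A nontrivial factorization over $\mathcal M$ would, by Gauss's lemma, have monic homogeneous factors in $\mathbb Q[M][x]$. Setting $x=0$ would factor $\delta$ nontrivially.

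**The discriminant of $q$ is not divisible by $\delta$.** Choose a link $j\Rightarrow s$ with $j\in A$ and $s\notin A$. Set $M_{sj}=\mathrm i\lambda_j$ and all other off-diagonal entries to zero. Then $q=x\prod_{i\in A\setminus\{j\}}(x+\lambda_i^2)$ has simple zeros, while $\delta=0$.

**One sign can be changed.** Let $\nu$ be the order of divisibility by $\delta$, extended to a valuation on $\overline{\mathcal M}$. Its inertia group consists of the automorphisms $\sigma$ over $\mathcal M$ that preserve $\nu$ and satisfy $\nu(\sigma u-u)>0$ whenever $\nu(u)\ge0$. The fixed field of this group is unramified, so $\nu$ takes only integer values on its nonzero elements [16].

The $\mu_k^2$ are integral, have distinct residues, and have product $\delta$. After relabeling, $\nu(\mu_1)=1/2$ and $\nu(\mu_k)=0$ for $k>1$. The inertia group therefore fixes every $\mu_k^2$, and also every $\mu_k$ with $k>1$. It cannot fix $\mu_1$. So some element $\sigma$ changes the sign of $\mu_1$ alone.

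If $B\not\supseteq A$, then $\delta$ divides no nonzero polynomial in the columns $B$. Thus $\nu$ vanishes on all nonzero elements of $\mathcal M_B$, and hence of $\overline{\mathcal M_B}$. For $u\in\overline{\mathcal M_B}$, the difference $\sigma u-u$ lies in this field and has positive valuation, so it is zero. Hence $\sigma$ fixes $\mathcal E_A$.

Since $q$ is irreducible and $\mathcal E_A$ is normal, conjugates of $\sigma$ change the sign of each other root alone and also fix $\mathcal E_A$. Finally, if two signed sums were equal, a nonempty signed subsum would vanish. Changing one of its signs would give $\mu_k=0$, contrary to $\delta\ne0$. ∎

## Small sets fix the spectral parameters up to finitely many choices

**Lemma 4.** *Let $W$ be an admissible set of nine dofs in a generic network. The entries of $K_{WW}$ and $J_{WW}$ are algebraic over $\mathbb Q(d(A):A\subseteq W)$.*

*Proof.* List the numbers $d(A)$ for all admissible $A\subseteq W$. In order of decreasing size, replace $d(A)$ by $Q(A)$ if $|A|\ge5$, and by $\Omega(A)$ if $|A|\in\{3,4\}$. Keep the entries for pairs.

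No replacement increases the transcendence degree of the list over $\mathbb Q$. This is clear if $d(A)$ is transcendental over the field generated by the other entries. Otherwise, note that this field lies in $\mathcal E_A$. Indeed, the entries already replaced belong to $\mathcal M(\Omega_1,\dots,\Omega_N)$, and the others are numbers $d(B)$ with $B\not\supseteq A$. By Lemma 3, all the numbers $\Omega(A)+\sum_k\pm\mu_k$ are then algebraic over that field. So are their differences and their mean. Hence $Q(A)$ and $\Omega(A)$ are algebraic over it.

The final list determines every $\Omega_i$ with $i\in W$, by Lemma 2(a) with $m=3$. It then determines every $J_{ij}^2$ inside $W$, by Eq. (9) and Lemma 2(b) with $m=5$. Equation (10) gives every $K_{ij}^2$. So the final list has the same transcendence degree as $\mathbb Q(K_{WW},J_{WW})$. The initial list is algebraic over this field and has at least that transcendence degree. The claim follows. ∎

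**Lemma 5.** *Consider a generic network with $G$ connected and $N-c\ge9$. Each entry of $K$ and $J$ is algebraic over $\mathbb Q(d(A):A\subseteq W)$ for some set $W$ of at most ten dofs. Moreover, $\overline{\mathcal M}$ is the algebraic closure of the field generated by the rates, which thus has transcendence degree $\kappa$.*

*Proof.* Entries for nonadjacent pairs vanish. Lemma 4 covers every dof and every adjacent pair that lies in a core.

For a sink $z$ and an adjacent dof $i$, we have $K_{zz}=K_{iz}=0$. Equation (10) gives $J_{iz}^2$ from $\Omega_i$ and $d(\{i,z\})$. It suffices to add $z$ to an admissible nine-element set containing $i$.

For a terminal pair $\{a,b\}$, connectedness provides an outside dof $u$ that drives $a$ or $b$. Define

$$
v=(M_{au},M_{bu})\ne0,\qquad \alpha=(M_{aa},M_{ba}),\qquad \beta=(M_{ab},M_{bb}).
$$

Then

$$
v=(J_{ua},J_{ub}),\quad |\alpha|=\Omega_a,\quad|\beta|=\Omega_b,\quad v\cdot\alpha=K_{ua},\quad v\cdot\beta=K_{ub}. \tag{12}
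$$

The dofs $a$ and $b$ have the same other neighbors in $\Gamma$, and $u$ is one of them. Choose an admissible nine-element set $W_0$ containing $u$ and $a$, inside a core that omits $b$. Replacing $a$ by $b$ gives another admissible set. By Lemma 4, all the quantities in Eq. (12) are algebraic over the $d(A)$ with $A\subseteq W_0\cup\{b\}$.

Let $v^\perp$ be $v$ rotated by a right angle. Since

$$
(v^\perp\cdot\alpha)^2=|v|^2|\alpha|^2-(v\cdot\alpha)^2, \tag{13}
$$

and likewise for $\beta$, the vectors $\alpha$ and $\beta$ are algebraic over the same numbers. Hence so are $K_{ab}$ and $J_{ab}$.

It remains to show that $\mathcal M$ is algebraic over $\mathbb Q(K,J)$. Temporarily set the diagonal entries of the sinks to $1$. This makes $M$ stable and changes neither field, since now $K_{zz}=1$ and $K_{iz}=J_{iz}$. A derivation of $\mathcal M$ that annihilates $K$ and $J$ sends $M$ to a symmetric matrix $H$ with $M^{\mathsf T}H+HM=0$. Stability forces $H=0$. In characteristic zero, a finitely generated extension with no nonzero derivations is algebraic. ∎

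## Equal rates imply equal spectral parameters up to signs

We now take two networks as in the theorem, so that $d'(A)=d(A)$ for all $A$.

**Both networks are generic.** The rates have transcendence degree $\kappa$, by Lemma 5, and they are algebraic over the field $\mathcal M'$ generated by the $\kappa'$ parameters of the second network. If $\kappa'\le\kappa$, these parameters must be algebraically independent. So the second network is generic under either hypothesis. It follows that $\Gamma'=\Gamma$ and that $G'$ is connected.

Let $U'$ be a core of $G'$. Its complement contains no adjacent pair, by Lemma 1. A dof outside $U'$ that is not a sink of $G$ therefore drives, in $G$, some dof of $U'$. No two such dofs drive the same one. Hence $G$ has at most $2|U'|$ dofs that are not sinks. It has at least 21, so $|U'|\ge11$.

Lemma 5 thus applies to both networks. In particular, $\kappa'=\kappa$ and $\overline{\mathcal M'}=\overline{\mathcal M}$.

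**Large sets.** Let $A$ be admissible for $G$, with $n=|A|\ge11$. By Lemma 5 for the second network, each entry of $K'$ and $J'$, and each $\Omega_i'$, is algebraic over some $\mathcal M_W$ with $|W|\le10$. All these numbers belong to $\mathcal E_A$. Thus every automorphism over $\mathcal E_A$ fixes $p'_A$ and sends $F'(A)$ to a signed sum $\sum_k\pm\mu'_k$.

Equality of the rates gives

$$
F'(A)=\Omega'(A)-\Omega(A)+\sum_k\mu_k. \tag{14}
$$

By Lemma 3, the $2^n$ distinct numbers $\Omega'(A)-\Omega(A)+\sum_k\pm\mu_k$ are all signed sums of the $\mu'_k$. There are only $2^n$ choices of signs, so the two lists coincide. Comparing their means, and then the means of their squares, yields

$$
\Omega'(A)=\Omega(A),\qquad Q'(A)=Q(A). \tag{15}
$$

**Sinks and terminal pairs.** Suppose that a terminal component $Z$ of $G'$, with $|Z|\le2$, lies in a core of $G$. Extend it to a set $A$ of eleven dofs that is admissible for $G$.

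By Eq. (11), $p'_Z$ divides $p'_A$, and the quotient has coefficients in $\mathcal E_A$. Also, $F'(Z)=\Omega'(Z)-d(Z)$ lies in $\mathcal E_A$. So $F'(A)$ has at most $2^{11-|Z|}$ conjugates over $\mathcal E_A$. By Eq. (14) and Lemma 3 it has $2^{11}$, a contradiction.

The argument also applies with the networks exchanged, because both have cores of at least eleven dofs. The two graphs therefore have the same sinks, and consequently the same terminal pairs.

**Individual entries.** Each dof or adjacent pair in a core of $G$ lies in an admissible set of 21 dofs. Apply Lemma 2 with $m=11$ to this set, using Eqs. (9) and (15). We obtain $\Omega'_i=\Omega_i$ and $J'_{ij}=\pm J_{ij}$. Equation (10) then gives $K'_{ij}=\pm K_{ij}$.

For a sink $z$, the numbers $\Omega_z$ and $K_{iz}$ vanish in both networks, and Eq. (10) gives $J'_{iz}=\pm J_{iz}$.

For a terminal pair, use the notation of Eq. (12). We already know that $v'=(\pm v_1,\pm v_2)$, $|\alpha'|=|\alpha|$ and $v'\cdot\alpha'=\pm v\cdot\alpha$. By Eq. (13), $\alpha'$ is a linear function of $\alpha$ with coefficients in $\mathbb Q(v)$. The same holds for $\beta'$ and $\beta$.

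Since $F'(\{a,b\})=F(\{a,b\})$, Eq. (11) gives $\alpha_1'+\beta_2'=\alpha_1+\beta_2$. The four entries of $\alpha$ and $\beta$ are algebraically independent over $\mathbb Q(v)$. Hence $\alpha'_1=\alpha_1$ and $\beta'_2=\beta_2$. Equality of the norms then gives $\alpha'_2=\pm\alpha_2$ and $\beta'_1=\pm\beta_1$.

We now give the sinks positive diagonal entries, the same in both networks and algebraically independent over $\mathcal M$, and we adjoin them to $\mathcal M$. Then $K_{iz}=\lambda_zJ_{iz}$ and $K'_{iz}=\lambda_zJ'_{iz}$. In every case, the entries of $K'$ and $J'$ are obtained from the polynomials $K_{ij}$ and $J_{ij}$ by changing the signs of some monomials.

We may rename some off-diagonal variables $M_{ij}$ as their negatives, because stability of $M$ is not used again. This yields

$$
J'=J,\qquad K'_{ij}=\sum_s\eta^s_{ij}M_{si}M_{sj},\qquad \eta_{ij}^s=\eta_{ji}^s=\pm1,\quad \eta_{jj}^s=1. \tag{16}
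$$

## The spectral parameters determine every link and its direction

Let $\nu$ now be the order of vanishing in the off-diagonal entries of $M$, extended to a valuation on $\overline{\mathcal M}$. We write $\equiv$ for equality up to terms of positive valuation. Equation (16) gives $J\equiv0$ and $K'\equiv\operatorname{diag}(\lambda_k^2)$.

**The second network is diagonal at order zero.** We have

$$
(M'^{\mathsf T}+\theta)(M'-\theta)=K'-\theta J-\theta^2.
$$

Taking determinants shows that the eigenvalues of $M'$ can be labeled so that $\theta_k\equiv\sigma_k\lambda_k$, with $\sigma_k=\pm1$.

Scale an eigenvector $w_k$ so that the smallest valuation of its entries is zero. It satisfies $(K'-\theta_kJ-\theta_k^2)w_k=0$. Since the $\lambda_i^2$ have distinct residues, $w_k$ reduces to a nonzero multiple of $e_k$. The eigenvector matrix is therefore invertible over the valuation ring, and $M'\equiv\operatorname{diag}(\sigma_k\lambda_k)$.

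**Links.** For $i\ne j$, the identities $K'=M'^{\mathsf T}M'$ and $M'_{ji}=M'_{ij}+J_{ij}$ give

$$
(M'_{ii}+M'_{jj})M'_{ij}=K'_{ij}-M'_{jj}J_{ij}-\sum_{s\ne i,j}M'_{si}M'_{sj}. \tag{17}
$$

The prefactor has valuation zero. If $\nu_0>0$ is the smallest valuation of an off-diagonal entry of $M'$, then $\nu_0\ge\min(1,2\nu_0)$. Hence $\nu_0\ge1$.

Up to terms of valuation greater than one, Eq. (17) now reads

$$
(\sigma_i\lambda_i+\sigma_j\lambda_j)M'_{ij}=(\eta^i_{ij}\lambda_i+\sigma_j\lambda_j)M_{ij}+(\eta^j_{ij}-\sigma_j)\lambda_jM_{ji}. \tag{18}
$$

If $M_{ij}\ne0$, the right-hand side has valuation exactly one, because $\lambda_i\neq\pm\lambda_j$. So $M'_{ij}\ne0$, and every link of $G$ belongs to $G'$. The graphs have the same sinks and $\kappa'=\kappa$. Hence $G'=G$, which proves (i).

**Couplings and timescales.** Equation (16) leaves finitely many possibilities for $(K',J')$. Each determines the stationary law, and therefore the stable matrix $M'$.

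For a link $j\Rightarrow i$ that is not reciprocated, $M'_{ij}=-J_{ij}=M_{ij}$. If $j$ belongs to no reciprocal pair, this applies to all off-diagonal entries of column $j$. Then $K'_{jj}=K_{jj}$ gives $\lambda'_j=\lambda_j$. This proves (ii).

**Known timescales.** Under the hypothesis of (iii), the matrix $H=M'-M$ is symmetric, has zero diagonal, and vanishes on unlinked pairs. Its entries have valuation at least one. From $K'-K=M^{\mathsf T}H+HM+H^2$ we obtain, for $i\neq j$,

$$
(\lambda_i+\lambda_j)H_{ij}=\sum_s(\eta^s_{ij}-1)M_{si}M_{sj}-\sum_{s\ne i,j}\left(M_{si}H_{sj}+H_{si}M_{sj}+H_{si}H_{sj}\right), \tag{19}
$$

and, on the diagonal,

$$
\sum_{i\ne j}\left(2M_{ij}H_{ij}+H_{ij}^2\right)=0. \tag{20}
$$

By Eq. (19), the first-order part of $H_{ij}$ is

$$
\frac{(\eta^i_{ij}-1)\lambda_iM_{ij}+(\eta^j_{ij}-1)\lambda_jM_{ji}}{\lambda_i+\lambda_j}.
$$

If $M_{ji}\neq0$, the coefficient of $M_{ji}^2$ in the second-order part of Eq. (20) is $(\eta^j_{ij}-1)^2\lambda_j^2/(\lambda_i+\lambda_j)^2$. It must vanish. By symmetry, $H$ has no first-order part.

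The third-order part of Eq. (20) then gives

$$
\sum_{i\neq j}\ \sum_{s\ne i,j}\frac{\eta^s_{ij}-1}{\lambda_i+\lambda_j}\,M_{ij}M_{si}M_{sj}=0.
$$

Different ordered pairs $(i,s)$ give different monomials. So $\eta^s_{ij}=1$ whenever $M_{ij}M_{si}M_{sj}\ne0$. By symmetry, the first sum in Eq. (19) vanishes for every linked pair.

If $H\ne0$, choose a nonzero entry of smallest valuation. It belongs to a linked pair, and the right-hand side of Eq. (19) has strictly larger valuation. This is a contradiction. Hence $H=0$, which proves (iii) and completes the proof of the theorem. ∎

## The identification of the graph tolerates small errors

Fix a graph $G'\ne G$ with $\kappa'\le\kappa$. The rate vectors of all networks on $G'$ form a semialgebraic set $\mathcal R$, defined over $\mathbb Q$, of dimension at most $\kappa'$. By the theorem, the true rate vector does not lie in $\mathcal R$.

The set $\operatorname{cl}\mathcal R\setminus\mathcal R$ is also semialgebraic over $\mathbb Q$, and its dimension is smaller than that of $\mathcal R$ [17]. The coordinates of each of its points therefore have transcendence degree less than $\kappa$. By Lemma 5, the true rate vector is not among these points either.

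It is thus at positive distance from $\mathcal R$. Taking the minimum over the finitely many graphs proves the corollary. ∎

---

# Supplemental Material

## I. Rates and principal minors

Let $B=V\setminus(C\cup\{i,j\})$. The inverse spectral matrix of the dofs outside $B$ is the Schur complement of $P_{BB}$ in $P$. Its diagonal entries at $i$ and $j$ are $p_{B\cup\{i\}}/p_B$ and $p_{B\cup\{j\}}/p_B$. Its principal minor on $\{i,j\}$ is $p_{B\cup\{i,j\}}/p_B$. The partial coherence therefore satisfies

$$
1-\phi_{ij|C}=\frac{p_{B\cup\{i,j\}}\,p_B}{p_{B\cup\{i\}}\,p_{B\cup\{j\}}}. \tag{S1}
$$

For $\operatorname{Re}\mu>0$, one has $\int_{-\infty}^\infty\log(1+\mu^2/\omega^2)\,d\omega=2\pi\mu$. Hence

$$
\int_{-\infty}^\infty\log\frac{p_A(\omega)}{\omega^{2|A|}}\,d\omega=2\pi F(A). \tag{S2}
$$

Inserting Eqs. (S1) and (S2) into Eq. (1) gives Eq. (7), because the terms $\Omega_i$ cancel.

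## II. Cores: proof of Lemma 1

A dof in a terminal component drives only dofs of that component. Dofs removed from different terminal components are therefore not adjacent.

Let $z$ be removed from the terminal component $Z$. All its neighbors in $\Gamma$ lie in the core, and the dofs that drive $z$ are pairwise adjacent. Any other neighbor equals or drives a dof $s\in Z\setminus\{z\}$ that is driven by $z$. A shortest directed path from $s$ to $z$ reaches a driver of $z$ while staying in $Z\setminus\{z\}$.

Any two neighbors of $z$ are thus joined inside the core. Since $\Gamma$ is connected and every path through a removed dof can be rerouted, the core is connected. ∎

## III. Sums over connected sets: proof of Lemma 2

Let the vertex set be $X$, with $|X|\ge2m-1$. By linear algebra over $\mathbb Q$, it suffices to show that the weights vanish whenever all the stated sums vanish.

### A. Vertex weights

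Root a spanning tree at a centroid, so that the subtree of each other vertex $v$ has at most $|X|/2$ vertices. The complement of this subtree is connected, contains the parent of $v$, and has at least $m$ vertices. It therefore contains a connected set $B$ of size $m$ that includes the parent.

The weight of $v$ is the difference between the sums over $B\cup\{v\}$ and $B$, so it vanishes. The weight of the root then vanishes too, since the root lies in a connected set of size $m$.

### B. Edge weights

Write $y(A)$ for the total weight of the edges inside $A$. Fix an edge $ij$ and consider the connected components of $X\setminus\{i,j\}$.

**Some component $B$ has at least $m$ vertices.** We have

$$
y_{ij}=y(B\cup\{i,j\})-y(B\cup\{i\})-y(B\cup\{j\})+y(B).
$$

If $B$ is adjacent to both $i$ and $j$, all four sets are connected. If it is adjacent to $i$ only, the last two terms cancel and the other two sets are connected. The case of $j$ is symmetric. In each case $y_{ij}=0$.

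**Every component has fewer than $m$ vertices.** The complement of each component is connected and has at least $m$ vertices. By the first case, every edge inside a component has weight zero.

Let $B_i$, $B_j$ and $B_0$ be the unions of the components adjacent to $i$ only, to $j$ only, and to both. Then $y(B_0)=0$.

If $|B_i\cup\{i\}|\ge m$, then

$$y_{ij}=y(B_i\cup\{i,j\})-y(B_i\cup\{i\})=0,$$

and the same holds with $i$ and $j$ exchanged. Otherwise, the connected sets $B_0\cup B_i\cup\{i\}$ and $B_0\cup B_j\cup\{j\}$ both have at least $m$ vertices. Therefore

$$
y_{ij}=y(X)-y(B_0\cup B_i\cup\{i\})-y(B_0\cup B_j\cup\{j\})+y(B_0)=0. \qquad ∎
$$
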